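# Sharp interior regularity of optimal controls for a one-dimensional fractional diffusion equation with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional diffusion equation; Optimal control; Pointwise state constraint; Lagrange multiplier; Regularity

**Abstract.** We study linear-quadratic distributed control of a time-fractional diffusion equation of order $0<\alpha<2$ on an interval, with a pointwise upper bound on the state and no bound on the control. For smooth feasible data, we prove that the optimal control is locally Lipschitz in space when $\alpha<4/3$. This covers subdiffusion and the heat equation. For $4/3<\alpha<2$ it is locally Hölder continuous, with exponent $4/\alpha-2$ in space and $2-\alpha$ in time. Examples with smooth data show that none of these three exponents can be raised. At $\alpha=4/3$ we obtain the Lipschitz estimate up to a logarithm.

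## 1. Introduction

Let $\Omega=(-1,1)$, $T>0$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. For $0<\alpha<2$, the system to be controlled is

$$D^\alpha_{RL}y-y_{xx}=h+v\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y=0\ \text{ for }t<0, \tag{1}$$

where $D^\alpha_{RL}$ is the Riemann–Liouville derivative and $v\in L^2(Q)$ is the control. The equation describes subdiffusion for $\alpha<1$, heat conduction for $\alpha=1$ and diffusive waves for $\alpha>1$ [1].

Mophou and N'Guérékata [2] studied (1) for $\alpha<1$, in any dimension, with the state confined to a closed convex set. Under a Slater type condition they obtained an optimality system with a multiplier in $L^2(Q)$. When the control is unconstrained, that multiplier is a constant multiple of the optimal control. We ask how regular it really is when the constraint is pointwise.

For ordinary differential equations with regular first order constraints, Hager [3] proved that the optimal control is Lipschitz. For partial differential equations the adjoint equation has a measure as its source [4], and linear theory does not even give a bounded control. Casas, Mateos and Vexler [5] proved boundedness for elliptic problems. For parabolic problems, Christof and Vexler [6] obtained an adjoint state in $L^\infty(Q)\cap L^2(0,T;H^1_0(\Omega))$ under a compatibility condition. This is the closest result that we know, and we know of no Lipschitz estimate even for the one-dimensional heat equation. For fractional models, see [7] for subdiffusion with control constraints and [8] for state constraints with an operator that is fractional in space.

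Eliminating the control gives an obstacle problem of fourth order in space. For the biharmonic obstacle problem, Frehse [9] and Caffarelli and Friedman [10] bounded the second derivatives by evaluating a potential of the multiplier at contact points. Danielli, Haj Ali and Petrosyan [11] used this idea for higher order fractional Laplacians. We use it too, but a Lipschitz control requires a bound on third derivatives of the state.

Our problem is

$$\min\Big\{\tfrac12\|y-z_d\|^2_{L^2(Q)}+\tfrac\nu2\|v\|^2_{L^2(Q)}\ :\ (y,v)\text{ solves (1)},\ y\le\psi\text{ a.e. in }Q\Big\}, \tag{2}$$

with $\nu>0$. We assume that

$$h,z_d\in L^2(Q)\cap C^\infty(Q),\qquad\psi\in C^\infty(Q),\qquad\text{an admissible pair exists.} \tag{3}$$

For $\alpha\ne4/3$ we prove that, on compact subsets of $Q$, the optimal control satisfies

$$|\bar v(x,t)-\bar v(x',t')|\le C\big(|x-x'|+|t-t'|^{\alpha/2}\big)^\sigma,\qquad\sigma=\min\Big\{1,\frac4\alpha-2\Big\}. \tag{4}$$

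We also show that $\sigma$ is optimal. The proof has two main ingredients. First, the symmetric time derivative of order $3\alpha/2$ of the fundamental solution of the fourth order problem is a positive kernel. Second, a momentum identity removes the logarithm that potential estimates leave when $\alpha<4/3$.

Section 2 introduces the kernels and proves the positivity theorem. Section 3 establishes (4) and its sharpness. Section 4 lists what remains open.

## 2. Preliminaries

We write $\hat u(\tau)=\int e^{-i\tau t}u(t)\,dt$. The operators $\partial_t^\alpha$ and $|\partial_t|^s$ have symbols $(i\tau)^\alpha$ and $|\tau|^s$. Put

$$A=\partial_t^\alpha-\partial_x^2,\qquad\mathcal L=A^*A=|\partial_t|^{2\alpha}-2\cos\tfrac{\pi\alpha}2\,|\partial_t|^\alpha\partial_x^2+\partial_x^4,$$

$$d=2/\alpha>1,\qquad\beta=\min\{3\alpha/2,\,2\},\qquad\text{so that }\sigma=\beta d-2.$$

**Definition 2.1.** The state space $\mathcal Y$ consists of the restrictions to $t<T$ of those functions in $L^2(\mathbb R;H^2\cap H^1_0(\Omega))\cap H^\alpha(\mathbb R;L^2(\Omega))$ that vanish for $t<0$. On this space $D^\alpha_{RL}=\partial_t^\alpha$.

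For $\operatorname{Im}\tau\le0$ and real $\xi$ we have $|(i\tau)^\alpha+\xi^2|\asymp|\tau|^\alpha+\xi^2$. By the Paley–Wiener theorem, $A:\mathcal Y\to L^2(Q)$ is an isomorphism, whose inverse we call $S$. By Sobolev embedding, $\mathcal Y\subset C(\overline Q)$ if $\alpha>2/3$.

**Definition 2.2.** For $z=(x,t)$ let $|z|=\max\{|x|,|t|^{1/d}\}$ and $r\circ z=(rx,r^dt)$. The closed balls of this metric are $B_r(z)$, and $B_r=B_r(0)$. Homogeneity refers to the dilations $r\circ z$. The monomial $x^it^n$ and the derivative $\partial_x^i\partial_t^n$ have degree $i+nd$.

Fix $\gamma\in(0,1/2)$ so that no degree lies in $(3,3+\gamma]$, and set $\kappa=3+\gamma$. The Hölder space $\mathcal C^\kappa$ consists of the bounded functions that agree at each point $z_0$ with a polynomial of degree at most $3$, up to a uniform error $O(|z-z_0|^\kappa)$.

We use the standard facts that $g\in\mathcal C^\kappa$ has derivatives $g_x,g_{xx}$ in the corresponding spaces of orders $\kappa-1,\kappa-2$, and that $g(x,\cdot)\in C^{\kappa/d}$. If $g$ has compact support, then $Ag$ is Lipschitz for the metric $|z|$.

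A function is called *regular* if all its derivatives $\partial_x^i\partial_t^n$ with $i\le4$ are locally bounded. The measure $dt$ on the axis $x=0$ is denoted by $\lambda$, and total variation by $\|\mu\|$.

Let $\theta=\pi\alpha/4$, $c_\alpha=1/(4\cos\theta)$ and

$$F(s)=e^{-s\cos\theta}\,\frac{\sin(\theta+s\sin\theta)}{\sin\theta}=1-\frac{s^2}2+\frac{\cos\theta}3s^3+O(s^4). \tag{5}$$

Define three kernels on $\mathbb R^2$ by

$$\hat G=\frac{e^{-|x|(i\tau)^{\alpha/2}}}{2(i\tau)^{\alpha/2}},\qquad\hat P=F(|x||\tau|^{\alpha/2}),\qquad\hat\Phi=c_\alpha|\tau|^{-3\alpha/2}\hat P .$$

In the last formula, $|\tau|^{-3\alpha/2}(\hat P-1)$ is locally integrable and $|\tau|^{-3\alpha/2}$ is a finite part. All three kernels are even in $x$, and $P,\Phi$ are even in $t$. We write $\check G(z)=G(-z)$.

**Lemma 2.3.**

*(a) $A\Phi=\check G$ and $\mathcal L\Phi=\delta$.*

*(b) $G,P,\Phi$ are homogeneous of degrees $1-d$, $-d$, $3-d$. For $\Phi$ and $d=3$ this holds up to additive constants. They are smooth on $\{x\ge0\}\setminus\{0\}$, and $G_x,P,P_x,\Phi_x,\Phi_{xxx}$ vanish at $(0,t)$ for $t\neq0$. In particular, away from the origin $G$ is $C^2$ and $\Phi$ is regular.*

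*(c) For $\phi\in C_c^\infty(\mathbb R)$, the function $\Phi*(\phi\lambda)-\phi(t)|x|^3/12$ is regular.*

**Proof.** With $\zeta=(i\tau)^{\alpha/2}$ we have

$$\hat\Phi=\frac1{\zeta^2-\bar\zeta^2}\Big(\frac{e^{-\bar\zeta|x|}}{2\bar\zeta}-\frac{e^{-\zeta|x|}}{2\zeta}\Big),$$

which gives (a). Homogeneity follows by scaling. The inverse Fourier integrals are smooth for $x>0$ by exponential decay. For $t\ne0$ they are smooth up to $x=0$, by integration by parts in the high frequency part.

By (5) and the formula for $\hat G$, the five traces at $x=0^+$ have transforms that are constant in $\tau$. Hence they vanish for $t\neq0$. Finally, the only odd power of $|x|$ below the fifth in $\hat\Phi$ is $|x|^3/12$. This gives (c). □

**Theorem 2.4.** *For $0<\alpha<2$, each $P(x,\cdot)$ is a probability measure, and $P(z)\asymp x^2|z|^{-d-2}$ for $x\ne0$.*

**Proof.** The mass is $F(0)=1$. By homogeneity it suffices to study $P_1=P(1,\cdot)$. By (5), $|t|^{1+\alpha}P_1(t)$ has a positive limit at infinity, so we need only show $P_1>0$.

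Since $F(s)\sin\theta=\operatorname{Im}\big(e^{i\theta}e^{-se^{-i\theta}}\big)$, we have

$$\int_0^\infty\tau^{q-1}F(\tau^{\alpha/2})\,d\tau=d\,\Gamma(dq)\,\frac{\sin(\theta+\pi q/2)}{\sin\theta},\qquad q>0 .$$

The choice $q=1$ gives $P_1(0)>0$. For $0<p<1/2$, Parseval's identity and the reflection and duplication formulas give

$$\begin{aligned}\int_{\mathbb R}|t|^{-2p}P_1\,dt&=\frac{2d}{\pi\sin\theta}\,\Gamma(1-2p)\sin(\pi p)\,\Gamma(2dp)\sin(\pi p+\theta)\\&=C\,4^{(d-1)p}\;\frac{\Gamma(dp)}{\Gamma(p)}\cdot\frac{\Gamma(d(p+\frac\alpha4))}{\Gamma(p+\frac\alpha4)}\cdot\frac{\Gamma(\frac12-p)}{\Gamma(1-\frac\alpha4-p)},\end{aligned}$$

with $C>0$ independent of $p$.

Let $\mathsf g$ be the stable density with Laplace transform $e^{-s^{\alpha/2}}$. It is continuous and positive on $(0,\infty)$, and $\int u^{-p}\mathsf g(u)\,du=d\,\Gamma(dp)/\Gamma(p)$ for $p>0$ [12]. Up to positive constants, the three quotients above are therefore the integrals of $u^{-p}$ against

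$$\mathsf g(u),\qquad u^{-\alpha/4}\mathsf g(u),\qquad u^{-1/2}(1-u)^{-1/2-\alpha/4}\mathbf 1_{(0,1)}(u).$$

The last density is integrable because $\alpha<2$. By uniqueness of Mellin transforms, the image of $P_1dt$ under $t\mapsto t^2$ is a positive multiple of a dilate of the multiplicative convolution of these densities. That convolution is positive and lower semicontinuous on $(0,\infty)$. Hence $P_1>0$. □

We have $\Phi(x,\cdot)=\Phi(0,\cdot)*P(x,\cdot)$, and $\Phi(0,\cdot)$ is a Riesz kernel. Thus $\Phi\asymp|z|^{3-d}$ if $d>3$. If $d=3$ then $\Phi=-c\log|z|+O(1)$ with $c>0$, and if $d<3$ then $\Phi$ is continuous.

So for $\mu\ge0$ with compact support, $\Phi*\mu$ is defined everywhere, with values in $(-\infty,\infty]$. If it equals a continuous function a.e. on an open set, it does so everywhere on that set. To see this, average over small balls and apply Fatou's lemma, then dominated convergence.

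**Lemma 2.5.** *Let $\mu\ge0$ be supported in $B_R$, let $g\in C^{\kappa/d}([-b,b])$, and put $M=\|g\|_{C^{\kappa/d}}+\|\mu\|$. Suppose that $w(t)=g(t)+\Phi*\mu(0,t)$ is nonnegative on $[-b,b]$ and that $w(0)=0$. Then*

$$\mu(B_r)\le CMr^{d-1+\sigma}\qquad(r>0), \tag{6}$$

*with $C=C(\alpha,\gamma,R,b)$. If $\alpha<4/3$, then also*

$$\int_{-b}^b\frac{w(t)}{|t|^{1+\beta}}\,dt+\int\frac{x^2}{|z|^{d+2}}\,d\mu\le CM. \tag{7}$$

**Proof.** The function $(1+|\tau|^\beta)^{-1}=\int_0^\infty e^{-u}e^{-u|\tau|^\beta}du$ is the transform of a positive even probability density $\ell$, a mixture of symmetric stable laws. It satisfies $\ell(t)\le C|t|^{-1-\beta}$. If $\beta<2$, then $|t|^{1+\beta}\ell(t)$ has a positive limit at infinity. If $\beta=2$, then $\ell=\frac12e^{-|t|}$.

Put $\ell_s(t)=s^{-1}\ell(t/s)$ for $0<s\le1$. Comparing symbols, with convolution in time,

$$K_s:=s^{-\beta}(\Phi-\ell_s*\Phi)=\ell_s*|\partial_t|^\beta\Phi .$$

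For $\alpha\le4/3$ we have $|\partial_t|^\beta\Phi=c_\alpha P$. For $\alpha>4/3$ it is a positive multiple of $|t|^{3\alpha/2-3}*P$. By Theorem 2.4, $K_s$ is positive and lower semicontinuous. By scaling, $K_s\ge c\,r^{-(d-1+\sigma)}$ on $B_r$ when $s=r^d$.

Let $U(t)=\Phi*\mu(0,t)$. Then

$$\int K_s\,d\mu=s^{-\beta}\int\big(U(0)-U(t)\big)\ell_s(t)\,dt .$$

On $[-b,b]$ we have $U(0)-U(t)=g(t)-g(0)-w(t)$. Since $\ell_s$ is even and $\kappa/d>\beta$, the terms in $g$ contribute $O(M)$. The region $|t|>b$ contributes at most $CM$, by the lower bounds on $\Phi$ and because $3\alpha/2-1<\beta$. Hence

$$\int K_s\,d\mu+s^{-\beta}\int_{-b}^bw\,\ell_s\,dt\le CM .$$

This gives (6). Letting $s\to0$ and using Fatou's lemma and Theorem 2.4 gives (7). □

**Lemma 2.6.** *Let $H$ be $\check G$ or $\Phi_{xx}$. Let $\omega$ be a signed measure supported in $B_R$ with $|\omega|(B_r(z))\le Mr^{d-1+\sigma}$ for all $z,r$. Then $|H*\omega|\le CM$, and for $r=|z-z'|\le1/2$,*

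$$H*\omega(z')-H*\omega(z)=(x'-x)\int_{|z-\zeta|>2r}H_x(z-\zeta)\,d\omega(\zeta)+O(Mr^\sigma). \tag{8}$$

*The integral is $O(Mr^{\sigma-1})$ if $\sigma<1$, and $O(M|\log r|)$ if $\sigma=1$. In particular $\Phi*\omega$ has two continuous derivatives in $x$.*

**Proof.** On $B_{2r}(z)$ use $|H|\le C|\cdot|^{1-d}$. Outside it use Taylor's formula, with $|H_x|\le C|\cdot|^{-d}$, $|H_{xx}|\le C|\cdot|^{-1-d}$ and $|H_t|\le C|\cdot|^{1-2d}$. Then sum over dyadic annuli, noting that $0<\sigma\le1<d$. □

## 3. Optimal control

Under (3), problem (2) has a unique solution $(\bar y,\bar v)$, by coercivity and strict convexity. To any $y\in\mathcal Y$, with $v=Ay-h$, we associate the distribution

$$\langle\mu,\varphi\rangle=-\nu(v,A\varphi)_{L^2(Q)}-(y-z_d,\varphi)_{L^2(Q)},\qquad\varphi\in C_c^\infty(Q). \tag{9}$$

Thus $p=-\nu v$ solves the adjoint equation $A^*p=y-z_d+\mu$ in $Q$. For the optimal pair we write $\bar\mu$. Below, $\mathcal B$ is an arbitrary open rectangle with closure in $Q$.

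**Lemma 3.1.** *Let $\zeta=\zeta_1(x)\zeta_2(t)\in C_c^\infty(Q)$ equal $1$ near $\overline{\mathcal B}$. Then*

$$\nu\mathcal L(\zeta y)+y=-\mu+f\ \text{ in }\mathcal B,\qquad\text{with }\partial_t^nf\in L^2(\mathcal B)\text{ for all }n. \tag{10}$$

**Proof.** For $\varphi\in C_c^\infty(\mathcal B)$, causality and locality in $x$ give

$$(A(\zeta y),A\varphi)_{\mathbb R^2}=(v,A\varphi)_Q+\big(h-A((1-\zeta_2)y),A\varphi\big)_Q+(A(\zeta y),A\varphi)_{\{t>T\}} .$$

The last two terms have the form $(e,A\varphi)$ with $e\in L^2(\mathbb R^2)$. Near $\overline{\mathcal B}$, the function $e$ is smooth in time with values in $H^2$, because the kernel of $\partial_t^\alpha$ is smooth away from $0$. So all time derivatives of $A^*e$ belong to $L^2(\mathcal B)$. Now use (9). □

**Proposition 3.2.** *Assume (3). Then $\bar y$ is continuous in $Q$, and $\bar\mu$ is a nonnegative Radon measure supported in $\{\bar y=\psi\}$.*

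**Proof.** Let $X$ and $X_{1/2}$ be the $L^2$-Sobolev spaces on $\mathbb R^2$ with Fourier weights $1+\xi^2+|\tau|^\alpha$ and its square root. Put $w=\psi-\bar y$. Optimality gives $\langle\bar\mu,\varphi\rangle\ge0$ for every $\varphi\in X$ with compact support in $Q$ and $w+\varphi\ge0$. In particular $\bar\mu\ge0$.

For continuity we use the classical translation method. Let $W=\zeta w$. By (10), $\nu\mathcal LW+W=\bar\mu+f$ in $\mathcal B$, with a new $f$ of the same class. Let $\eta\in C_c^\infty(\mathcal B)$ with $0\le\eta\le1$, and let $V=W(x,t+s)-W(x,t)$ for small $s$. The function

$$\varphi=\tfrac12\big[(\eta^2V)(x,t)-(\eta^2V)(x,t-s)\big]$$

satisfies $w+\varphi\ge0$. Therefore

$$\nu(AV,A(\eta^2V))+\|\eta V\|^2_{L^2}\le C|s|\,\|\eta V\|_{L^2}.$$

The commutator $[A,\eta]$ maps $X_{1/2}$ to $L^2$, so

$$\|\eta V\|_X^2\le C\|V\|_X\|V\|_{X_{1/2}}+Cs^2 .$$

Suppose that $|\partial_t|^qW\in X$ for some $q\in[0,1)$. Then the right side is $O(|s|^{q+\min\{1,\,q+\alpha/2\}})$. Hence $|\partial_t|^{q'}(\eta w)\in X$ for all $q'<\min\{(1+q)/2,\ q+\alpha/4\}$.

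Since $\mathcal B$ is arbitrary, finitely many steps lead from $q=0$ to some $q>1/2$. Thus $w$ is continuous. Where $w>0$, small test functions of either sign are allowed, so $\bar\mu=0$ there. □

**Lemma 3.3.** *Suppose that $y\in\mathcal Y$ is locally bounded and that $\mu$ in (9) is a nonnegative measure. Let $\mu_1$ be the restriction of $\mu/\nu$ to a compact neighbourhood of $\overline{\mathcal B}$ in $Q$. Then, a.e. in $\mathcal B$,*

$$y=g-\Phi*\mu_1,\qquad v=g_1-\check G*\mu_1, \tag{11}$$

*where $g\in\mathcal C^\kappa(\mathcal B)$ and $g_1$ is locally Lipschitz for the metric $|z|$. If $h=z_d=0$, then $\|g\|_{\mathcal C^\kappa}\le C(\|y\|_{\mathcal Y}+\|y\|_{L^\infty(Q)}+\|\mu_1\|)$.*

**Proof.** Apply Lemma 3.1 on a slightly larger rectangle. Let $\eta\in C_c^\infty(\mathbb R^2)$ have small support and equal $1$ near $0$. Then $\mathcal L(\eta\Phi)=\delta-\varrho$, where $\varrho=\mathcal L((1-\eta)\Phi)$.

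By Lemma 2.3, $\varrho$ is continuous, and smooth on each half-plane $\pm x\ge0$. It vanishes for large $|x|$ and is $O(|t|^{-1-\alpha})$ together with its one-sided derivatives. So $\partial_t^n\varrho$ and $\partial_t^n\partial_x^2\varrho$ are finite measures. It follows also that the full Fourier transform of $\eta\Phi$ is $O((1+|\xi|)^{-4})$. In $\mathcal B$ we have

$$y=\varrho*(\zeta y)+\nu^{-1}(\eta\Phi)*(f-y-\mu).$$

The terms $\varrho*(\zeta y)$ and $(\eta\Phi)*f$ are smooth in time with values in $H^4\subset C^{3,1/2}$. The term $(\eta\Phi)*y$ lies in $\mathcal C^\kappa$, since $y$ is locally bounded and $\kappa<4$: split the integral at distance $2r$ and use Taylor's formula in the far part. The function $((1-\eta)\Phi)*\mu_1$ is regular. This proves the first formula and the estimate.

Extend $g$ to the whole past as $y+\Phi*\mu_1$. Then $v=Ag-h-\check G*\mu_1$. Split $g$ by a cutoff in time. The near part is in $\mathcal C^\kappa$. On the far part, $A$ acts through a smooth kernel of size $|t|^{-1-\alpha}$. The result is Lipschitz, because $y_x\in L^2(0,T;L^\infty(\Omega))$ and $\int|\Phi_x(x,t)|(1+|t|)^{-1-\alpha}dt$ is locally bounded in $x$. □

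These results already give (4) for $\alpha>4/3$, and give it up to a logarithm otherwise. The next proposition removes the logarithm.

**Proposition 3.4.** *Let $\alpha<4/3$. Let $\mu\ge0$ be supported in $B_2$, with $\mu(B_r(z))\le C_0r^d$ for all $z,r$, and let $\|g\|_{\mathcal C^\kappa(B_1)}\le C_0$. Suppose that $w=g+\Phi*\mu$ is nonnegative in $B_1$ and vanishes at $0$ and on $B_1\cap\operatorname{supp}\mu$. Then, for $H=G$ and for $H=\Phi_{xx}$,*

$$\sup_{r>0}\Big|\int_{|z|>r}H_x\,d\mu\Big|\le C(\alpha,\gamma,C_0). \tag{12}$$

**Proof.** Here $d>3/2$ and $\beta d=3$. By the choice of $\gamma$, we have $\beta<\kappa/d<\min\{2,1+\alpha\}$ and $\kappa/d\ne1$.

Put $a=w_{xx}(0)\ge0$, $r_j=2^{-j}$ and

$$e_j=r_j^{-d-3}\int_{|t|\le r_j^d}w(0,t)\,dt+r_j^{-d-2}\int_{B_{r_j}}x^2d\mu+r_j^\gamma+\min\Big\{\frac a{r_j},\frac{r_j}a\Big\}.$$

As with frequency envelopes [13], set $\varepsilon_j=\sum_{k\ge0}2^{-\gamma|j-k|}e_k$. By (7),

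$$\sum_{j\ge0}\varepsilon_j\le C,\qquad\varepsilon_k\le2^{\gamma|j-k|}\varepsilon_j. \tag{13}$$

The rescalings at level $j$ are $w^j(z)=r_j^{-3}w(r_j\circ z)$ and $\mu^j(E)=r_j^{-d}\mu(r_j\circ E)$. The measure $\lambda$ is invariant under this rescaling.

Fix a smooth $\chi\geq0$, even in $x$, equal to $1$ on $B_1$ and supported in $B_2$. Put $c_j=\int\chi\,d\mu^j/\int\chi\,d\lambda$. Call a function $\vartheta$ *adapted* if it is supported in $B_4$ and

$$|\vartheta(x,t)-\vartheta(0,t)|\le x^2,\qquad\|\vartheta(0,\cdot)\|_{C^{\kappa/d}}\le1 .$$

*Step 1. For adapted $\vartheta$,*

$$\Big|\int\vartheta\,d(\mu^j-c_j\lambda)\Big|\le C\varepsilon_j. \tag{14}$$

We may take $j$ large. After subtracting a multiple of $\chi$, we may assume that $\phi=\vartheta(0,\cdot)$ has mean zero. Since $|\partial_t|^\beta\Phi=c_\alpha P$,

$$c_\alpha\int\big(P(x,\cdot)*\phi\big)(t)\,d\mu^j(x,t)=\int\Phi*\mu^j(0,t)\;|\partial_t|^\beta\phi(t)\,dt. \tag{15}$$

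Write $\Phi*\mu(0,t)=\zeta(t)w(0,t)+u(t)$, with $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Near $0$ we have $u\in C^{\kappa/d}$, hence $|\partial_t|^\beta u\in C^{\gamma/d}$. So $u$ contributes $O(r_j^\gamma)$ to the right side of (15). Since $\big||\partial_t|^\beta\phi\big|\le C(1+|t|)^{-2-\beta}$, the term $\zeta w$ contributes at most $C\sum_{k=0}^j2^{-kd}e_{j-k}\le C\varepsilon_j$.

On the left side of (15),

$$\big|(P(x,\cdot)*\phi)(t)-\vartheta(x,t)\big|\le Cx^2(1+|z|)^{-2d-2}.$$

For $|z|\le8$ this follows from the evenness of $P$, the bound $P\le Cx^2|t|^{-1-\alpha}$ and $\kappa/d>\alpha$. For $|z|>8$ it follows from $\int\phi=0$ and $|P_t|\le Cx^2|z|^{-2d-2}$. The $\mu^j$-integral of this error is $O(\varepsilon_j)$, which proves (14). In particular $|c_{j+1}-c_j|\le C\varepsilon_j$.

*Step 2. Structure at a level $j\ge2$ with $r_j\ge a$.*

Write $c=c_j$, $\varepsilon=\varepsilon_j$ and $M=c+\varepsilon$. Let $\omega$ be the rescaling at level $j$ of $\mu-c\chi\lambda$. By (13) and (14), for all $k\in\mathbb Z$ and all adapted $\vartheta$,

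$$|\omega|(B_{2^k})\le CM2^{kd+\gamma|k|},\qquad\Big|\int\vartheta(2^{-k}\circ z)\,d\omega\Big|\le C\varepsilon2^{kd+\gamma|k|}. \tag{16}$$

For $k>j-2$ these bounds follow simply from $\|\omega\|\le C2^{jd}$ and $\varepsilon\ge2^{-\gamma j}$.

On $B_{1/2}$ decompose

$$w^j=\frac c{12}|x|^3+\Phi*(\chi\omega)+\Gamma. \tag{17}$$

Up to a constant, $\Gamma$ is the sum of $\Phi*((1-\chi)\omega)$ and the rescaling of $g+c(\Phi*(\chi\lambda)-|x|^3/12)$. By (16), the derivatives $\partial_x^i\partial_t^n$ of the first summand with $i\le4$ and degree greater than $3$ are $O(M)$. Using Lemma 2.3(c) for the second summand, and subtracting Taylor polynomials at $0$, we get

$$\Gamma=\Pi+R_0+R_1,\qquad\|R_0\|_{\mathcal C^\kappa}\le C\varepsilon,\qquad|\partial_x^i\partial_t^nR_1|\le C_nM\quad(i\le4).$$

Here $\Pi$ is a combination of $1,x,x^2,x^3,t,xt$. We claim that

$$|\Gamma(0)|\le CM,\qquad|\Gamma_{xx}(0,t)|\le C\varepsilon. \tag{18}$$

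The first bound follows from $w^j(0)=0$ and (16). For the second, note that $w^j_{xx}(0)=a/r_j\le\varepsilon$. The kernels $\Phi_{xx}$ and $\Phi_{xxt}$ are even in $x$, so their dyadic pieces are multiples of dilated adapted functions. By (16),

$$|\Phi_{xx}*(\chi\omega)(0)|\le C\varepsilon\sum_{k\le0}2^{k(1-\gamma)},\qquad|\Phi_{xxt}*((1-\chi)\omega)(0,t)|\le C\varepsilon\sum_{k\ge0}2^{k(1-d+\gamma)}.$$

Both sums converge. Together with the bound on $R_0$, this proves (18).

Now $\|w^j-\Pi\|_{L^1(B_{1/2})}\le CM$. The mean of $\Pi$ over $B_{1/2}$ involves only $\Pi(0)$ and $\Pi_{xx}(0)$, so it is $O(M)$. Since $w^j\ge0$, it follows that $\|w^j\|_{L^1}\le CM$. Thus all coefficients of $\Pi$ are $O(M)$.

Consequently $w^j-\Phi*(\chi\mu^j)$ has $\mathcal C^\kappa(B_{1/2})$ norm $O(M)$. Lemma 2.5 applies, with constant $CM$, at each point of $B_{1/4}\cap\operatorname{supp}\mu^j$. Applying this conclusion at level $j-4$ gives, for $j\ge6$,

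$$|\chi\omega|(B_r(z))\le CMr^d\ \text{ for all }z,r,\qquad\text{and hence}\quad|w^j_x|\le CM\ \text{ on }B_{1/2}. \tag{19}$$

*Step 3. If $j\ge6$ and $r_j\ge a$, then for $\phi$ in a bounded subset of $C_c^\infty(-2^{-d},2^{-d})$,*

$$\Big|\int\phi(t)\,w_x^j(0,t)\,dt\Big|\le C\varepsilon_j. \tag{20}$$

Let $\varphi=\phi(t)\eta(x)$, where $\eta\in C_c^\infty(-\frac12,\frac12)$ is even and equals $1$ near $0$. Points of $\operatorname{supp}\mu^j$ in $B_{1/2}$ are minima of $w^j$. This gives the momentum identity $\int\varphi\,w^j_x\,d\mu^j=0$. By (17) it reads

$$-c\int\phi\,w^j_x(0,t)\,dt=\frac c4\int\varphi\,x|x|\,d\mu^j+\int\varphi\,\Gamma_x\,d\omega+\int\varphi\;\Phi_x*(\chi\omega)\,d\omega. \tag{21}$$

We show that each term on the right is $O(M\varepsilon)$. For the first, this follows from the definition of $e_j$.

In the second, the functions $\partial_xR_0$ and $x\,(\Pi+R_1)_{xx}(0,t)$ are $O(\varepsilon)$ by (18). They are integrated against a measure of mass $O(M)$. The rest of $\varphi\Gamma_x$ is $CM$ times an adapted function, so (16) applies.

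Since $\Phi_x(-z)=-\Phi_x(z)$, the third term equals $\frac12\iint K\,d(\chi\omega)\,d(\chi\omega)$, where

$$K(z,z')=\big(\varphi(z)-\varphi(z')\big)\Phi_x(z-z').$$

This kernel is symmetric, and it changes sign when both space variables are reflected. Let $\omega_o$ be the part of $\chi\omega$ that is odd in $x$. The third term is then

$$\int\chi\Psi\,d\omega,\qquad\Psi(z)=\int K(z,z')\,d\omega_o(z').$$

The function $\Psi$ is even in $x$. On $B_2\times B_2$ we have $|\partial_x^iK|\le C|z-z'|^{3-d-i}$ for $i\le2$. So $\Psi$ and $\Psi_{xx}$ are $O(M)$ by (19).

If $z=(0,t)$, then $|\varphi(z)-\varphi(z')|\le C|z-z'|^d$, because $\eta$ is constant near $0$. Hence $|\partial_t^nK|\le C|z-z'|^{2-nd}$ for $n\le2$. Splitting the integral at $|z-z'|=2r$, we find that the second difference of $\Psi(0,\cdot)$ with step $r^d$ is at most

$$CM\Big(r^{2+d}+r^{2d}\sum_{r\le2^k\le4}2^{k(2-d)}\Big)\le CMr^\kappa .$$

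Thus $\chi\Psi$ is $CM$ times an adapted function, and (16) bounds the third term by $CM\varepsilon$.

If $c\ge\varepsilon$, dividing (21) by $c$ gives (20). If $c<\varepsilon$, then (20) follows from (19).

*Step 4. Proof of (12) for $r=r_J\ge a$ with $J\ge6$.*

The transform of $H_{xx}(0^+,\cdot)$ is a symbol $b(\tau)$, positively homogeneous of order $\alpha/2$ in $\tau$. Let $N$ be the operator with symbol $c_\alpha^{-1}b(\tau)|\tau|^{\alpha/2}$, and put $Z=-N\Phi_x$. Then

$$\hat Z=-b(\tau)|\tau|^{-\alpha/2}\operatorname{sgn}(x)\,F'(|x||\tau|^{\alpha/2}).$$

As in Lemma 2.3, $Z$ is homogeneous of degree $-d$ and smooth on each closed half-plane minus the origin. By (5), $Z-H_x$ and its $x$-derivative vanish on the axis. Therefore

$$|Z-H_x|\le Cx^2|z|^{-d-2}. \tag{22}$$

Let $\rho_r(t)$ be a mollifier of width $r^d$, and put $\Theta=N\rho_r$. Then $|\Theta^{(n)}(t)|\le C_n(r^d+|t|)^{-1-\alpha-n}$. For a fixed small cutoff $\zeta$ equal to $1$ near $0$, a dyadic partition gives

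$$\zeta\Theta=\sum_{j=6}^Jr_j^{-d-2}\phi_j(t/r_j^d),$$

with $\phi_j$ as in Step 3. By (20) and (13), $\int\zeta\Theta\,w_x(0,t)\,dt=O(1)$.

The same holds with $g_x$ in place of $w_x$. Indeed, $N$ has order $\alpha$, while $g_x(0,\cdot)$ is Hölder of order $(2+\gamma)/d>\alpha$. The integral of $(1-\zeta)\Theta$ against $\Phi_x*\mu(0,\cdot)$ is also bounded. Hence

$$\int(\rho_r*Z)\,d\mu=\int\Theta(t)\,\Phi_x*\mu(0,t)\,dt=O(1).$$

Since $\hat Z$ is bounded, $|\rho_r*Z|\le Cr^{-d}$. For $|z|\ge2r$ we have $|\rho_r*Z-Z|\le Cr^d|z|^{-2d}$. It follows that $\int_{|z|>r}Z\,d\mu=O(1)$. Now (22) and (7) give (12) for this $r$.

*Step 5. Radii below $a$.*

Suppose that $0<a\le r_6$, and take the largest $j$ with $r_j\ge a$. Then $w^j_{xx}(0)>1/2$ and $M\le C$. By (17), (19) and Lemma 2.6, $w^j_{xx}\ge1/4$ on a ball $B_{\rho_0}$ of fixed radius.

Moreover $w_x^j(0)=0$. Splitting the potential $\Phi_x*(\chi\omega)$ as in Lemma 2.6 gives

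$$|w^j_x(0,t)|\le C(\rho^2|\log\rho|+\rho^d)\le C\rho^{3/2}\qquad\text{for }|t|\le\rho^d,\ \rho\le\rho_0 .$$

Since $w^j_x=0$ on $\operatorname{supp}\mu^j$, every point of that support in $B_{\rho_0}$ satisfies $|x|\le C|z|^{3/2}$. By Lemma 2.3, $|H_x|\le C|x||z|^{-d-1}$. Hence $\int_{B_{r_j}}|H_x|\,d\mu\le C$. If $a>r_6$, the same argument applies without rescaling.

Each single dyadic annulus contributes $O(1)$ to (12). So Steps 4 and 5 cover all radii. □

**Theorem 3.5.** *Let $0<\alpha<2$, assume (3), and put $\sigma=\min\{1,4/\alpha-2\}$. On each compact subset of $Q$ the following hold.*

*(i) The multiplier satisfies $\bar\mu(B_r(z))\le Cr^{2/\alpha-1+\sigma}$ for small $r$.*

*(ii) If $\alpha\ne4/3$, each of $\bar v$, $\bar y_{xx}$ and $D^\alpha_{RL}\bar y$ satisfies (4). In particular they are Lipschitz in $x$ when $\alpha<4/3$.*

*(iii) If $\alpha=4/3$, they have modulus of continuity $Cr(1+|\log r|)$, where $r=|z-z'|$.*

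**Proof.** By Proposition 3.2 and Lemma 3.3,

$$w=\psi-\bar y=(\psi-g)+\Phi*\mu_1$$

everywhere in $\mathcal B$. This function is nonnegative and vanishes on $\operatorname{supp}\bar\mu$. Lemma 2.5 gives (i) for centres in $\operatorname{supp}\bar\mu$, and hence for all centres.

By (11), it remains to estimate $\check G*\mu_1$ and $\Phi_{xx}*\mu_1$. For $\alpha\ge4/3$, Lemma 2.6 does this.

For $\alpha<4/3$ we must bound the integral in (8). If $z\in\operatorname{supp}\bar\mu$, translate $z$ to the origin and dilate by a fixed factor. The potential of the mass outside $B_2$ is regular on $B_1$ and can be absorbed in $g$. Proposition 3.4 then gives the bound.

For a general $z$, let $z_0$ be a nearest point of $\operatorname{supp}\mu_1$. If $|z-z_0|$ is bounded below, there is nothing to prove. Otherwise, compare with the integral at $z_0$ truncated at radius $2\max\{r,|z-z_0|\}$. The two differ by $O(1)$, by (i) and the bounds on $H_x$, $H_{xx}$ and $H_{xt}$.

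Finally, $D^\alpha_{RL}\bar y=\bar y_{xx}+h+\bar v$. □

**Theorem 3.6.** *Let $h=z_d=0$.*

*(i) For every $\alpha\in(0,2)$ there is a $\psi$ satisfying (3) for which $\bar v_x$ jumps across a segment of the axis $x=0$.*

*(ii) For every $\alpha\in(4/3,2)$ there is a $\psi$ satisfying (3) for which $\bar v$ is not locally uniformly Hölder in $x$ with any exponent above $4/\alpha-2$, nor in $t$ with any exponent above $2-\alpha$.*

**Proof.** Fix a compact interval $I\subset(0,T)$ with nonempty interior. Let $m\ge0$ be a measure supported in the interior of $I$, smooth in case (i). Put $\mu=\delta_0\otimes m$ and

$$v_m=-(\nu+S^*S)^{-1}S^*\mu,\qquad y_m=Sv_m,\qquad\mathcal Km=-y_m(0,\cdot).$$

Then (9) holds, and $y_m$ is even in $x$.

The operators $S,S^*$ are time convolutions with kernels smooth away from $0$, and they gain $\alpha$ derivatives in time. Iterating the equation $\nu v_m=-S^*\mu-S^*Sv_m$ shows that $v_m$ and $y_m$ are smooth in time, with values in $H^1$ and $H^2$, on every open subinterval of $(0,T)$ where $m$ is smooth. In case (ii), their derivatives on compact sets at a fixed distance from $\operatorname{supp}m$ are $O(\|m\|)$. In both cases $y_m$ is continuous in $Q$.

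Suppose that $\partial_x^2y_m$ is locally bounded and that

$$\psi_0\in C^\infty(I),\qquad\psi_0+\mathcal Km\ge0\ \text{ on }I,\qquad\psi_0+\mathcal Km=0\ \ m\text{-a.e.} \tag{23}$$

Then $\psi_0(t)+Lx^2\ge y_m$ near $\operatorname{supp}\mu$ for large $L$. A partition of unity extends this function to a smooth $\psi\ge y_m$ on $Q$. For any admissible $(y,v)$, the cost exceeds that of $(y_m,v_m)$ by at least $\int(y_m-y)\,d\mu\ge0$. So $(y_m,v_m)$ is optimal.

(i) Take a nonzero smooth $m\ge0$ and $\psi_0=-\mathcal Km$. The function $\partial_x^2y_m=D^\alpha_{RL}y_m-v_m$ is locally bounded. By (9), $\partial_xv_m$ jumps by $m(t)/\nu$ at $x=0$.

(ii) Put $q=3-3\alpha/2\in(0,1)$. In the interior of $I$, choose disjoint intervals accumulating at one interior point. In the $k$-th one, choose a cutoff $\chi_k\ge0$ equal to $1$ near a compact interval $I_k$ with centre $t_k$.

Let $f_k=(t-t_k)^2-s$, with $s\in(0,1)$ to be chosen. Let $m_k$ minimize

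$$\tfrac12\int\mathcal Km\,dm+\int f_k\,dm$$

over nonnegative measures on $I_k$. Some state equals $1$ on $\{0\}\times I$, so $\int\mathcal Km\,dm\ge c\|m\|^2$. Hence a minimizer exists, and $0<\|m_k\|\le Cs$.

The function $u_k=f_k+\mathcal Km_k$ is nonnegative on $I_k$ and vanishes on $\operatorname{supp}m_k$. For small $s$ it is nonnegative on all of $I$. Lemmas 3.3 and 2.5 then give, uniformly in $k$,

$$m_k(J)\le C|J|^q\quad\text{for all intervals }J. \tag{24}$$

In particular $m_k$ has no atoms, so $u_k$ has at least two zeros. By (11),

$$u_k''=2-c\,|t|^{-q}*m_k+O(s),\qquad c>0 .$$

The integral of $u_k''$ between two zeros vanishes. So $\sup\,(|t|^{-q}*m_k)$ stays bounded below as $s\to0$.

On the other hand, a bound $m_k(J)\le\Lambda|J|^{q+1/k}$ for all $|J|\le1$ would imply

$$|t|^{-q}*m_k\le C_k\Lambda\rho^{1/k}+C\rho^{-q}s\qquad\text{for every }\rho<1/2 .$$

For any fixed $\Lambda$, such a bound must therefore fail when $s$ is small.

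The functions $\chi_kf_k-(1-\chi_k)\mathcal Km_k$ are bounded in $C^k(I)$, uniformly in small $s$. Choose $b_k\in(0,2^{-k})$ so that $b_k$ times this bound is at most $2^{-k}$. Then choose $s=s_k$ so small that

$$b_km_k(J_k)\ge k|J_k|^{q+1/k}\quad\text{for some interval }J_k\text{ with }0<|J_k|\le1. \tag{25}$$

Put

$$m=\sum_kb_km_k,\qquad\psi_0=\sum_kb_k\big(\chi_kf_k-(1-\chi_k)\mathcal Km_k\big).$$

Then $\psi_0$ is smooth and $\psi_0+\mathcal Km=\sum b_k\chi_ku_k$, so (23) holds. By (24), (11) and Lemma 2.6, $\partial_x^2y_m$ is locally bounded. Thus $v_m$ is optimal for a smooth $\psi$.

Suppose that $v_m$ were Hölder with exponent $\sigma'$ in $x$, or with exponent $\sigma'/d$ in $t$, where $\sigma<\sigma'<1$. By (11), the same would hold for $V=\check G*\mu$ in a strip around the axis. Now

$$\hat V(x,\tau)=\hat m(\tau)\,\frac{e^{-|x|(-i\tau)^{\alpha/2}}}{2(-i\tau)^{\alpha/2}},$$

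and $1-e^{-r(-i\tau)^{\alpha/2}}$ stays away from zero for $|\tau|\asymp r^{-d}$. Use the difference $V(0,\cdot)-V(r,\cdot)$ in the first case, and $V(0,\cdot)$ in the second. In either case, the Littlewood–Paley piece of $m$ at frequency $r^{-d}$ is $O(r^{\sigma'-1})$ in $L^\infty$.

Summing these pieces against a bump function adapted to $J$ gives $m(J)\le C|J|^{q+(\sigma'-\sigma)/d}$. This contradicts (25). Since $\sigma/d=2-\alpha$, the proof is complete. □

## 4. Concluding remarks

The threshold $4/3$ has a simple origin. A source concentrated on a line $x=\text{const}$ acts on the state along that line as a fractional integral of order $3\alpha/2$. Touching a smooth bound gives one-sided information on time derivatives only up to order $2$. The two orders coincide at $\alpha=4/3$.

The results are interior estimates in one space dimension, without control constraints. We have not decided whether the logarithm at $\alpha=4/3$ is needed, and we do not claim that the time exponent $\alpha/2$ is optimal for $\alpha\le4/3$.
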